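# Kantorovich distances of a statistical model on a sparse subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weighted graph with $n$ vertices, the Kantorovich distance between two probability functions is attained on a spanning tree. We determine what replaces the tree when many distances have to be kept at once. For $k$ distances and distortion $4t-3\le D<4t+1$, with $t$ a positive integer, the optimal number of edges is of order $k^{1/t}n$. The lower bound is unconditional for every $t$. For all the distances of a $k$-dimensional mixture family there is a threshold at distortion $5$: the number of edges per vertex is polynomial in $k$ above it, and at least $\exp(k^c)$ below it. Finally, $(1+\varepsilon)n$ edges carry the whole family with distortion $O_\varepsilon(\log 2k)$, and this order in $k$ is optimal.

## 1 Introduction

Information Geometry deals with models rather than with single pairs of distributions. The simplest models on a finite set $X$ are the mixture families, that is, the affine sections of the probability simplex (Amari and Nagaoka 2000). The differences of the members of such a family span a subspace of the space $M_0(X)$ of zero-mass measures.

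Suppose that $X$ is the vertex set of a connected graph $G$ with positive weights $w$, and let $n=\#X\ge2$. The Kantorovich distance (K-distance) of $\mu$ and $\nu$ is $\|\mu-\nu\|_G$, where $\|\cdot\|_G$ is the Arens–Eells norm of the path distance $d$. Montrucchio and Pistone (2019) proved that this norm is the minimum of the norms of the spanning trees. Thus $n-1$ edges carry any one K-distance. The tree depends on the pair $\mu,\nu$, and we ask how many edges a whole model requires.

**Definition 1.** A connected spanning subgraph $H$ of $G$ *preserves* $V\subseteq M_0(X)$ *within* $D$ if $\|\xi\|_H\le D\|\xi\|_G$ for all $\xi\in V$. Let $\alpha(k,D)$ be the least $\alpha\in[0,\infty]$ such that, in every $G$, every set of at most $k$ elements is preserved within $D$ by a subgraph with at most $\alpha n$ edges. Define $\alpha_{\rm lin}(k,D)$ in the same way, using subspaces of dimension at most $k$.

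Clearly $\alpha\le\alpha_{\rm lin}$. The spanning tree theorem is the case $k=D=1$, where both equal $1$.

### 1.1 Content of the paper

Section 2 treats finite families. Theorem 6 gives, for each fixed $D\ge1$,
$$\alpha(k,D)\asymp k^{1/t},\qquad t=\lfloor (D+3)/4\rfloor .$$
In particular, the union of $k$ optimal trees has the best possible order exactly when $D<5$.

Section 3 treats subspaces. Applying Theorem 6 to a net of the unit sphere gives only a bound exponential in $k$. Theorem 7 shows that superpolynomial growth does occur for $D<5$. In contrast, Theorem 13 gives a polynomial bound for every $D>5$. It also shows that the exponent of $k$ is of order $1/D$, and that about $\varepsilon n$ edges beyond a spanning tree suffice for distortion $O_\varepsilon(\log 2k)$.

The spanning tree theorem has been revisited by Bigot and Fredes (2026), Skandalis and Valette (2026), and Chung and Robertson (2026), for one pair of measures at a time. The general tools for many pairs have a loss that grows with $n$. The spanners of Althöfer et al. (1993) preserve all of $M_0(X)$ within $2t-1$ with $O(n^{1+1/t})$ edges. The random spanning tree of Hajiaghayi (2026) loses $O(\log n)$ in expectation.

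The closest earlier result known to us is the source-restricted construction of Roditty, Thorup and Zwick (2005). It keeps the distances from $k$ vertices within $2t-1$ in size $O(tk^{1/t}n)$, and so it covers the case in which each transport starts from a Dirac mass. Theorem 6 shows that this trade-off is false for general measures and finds the correct one. A loss of about $4t$ also occurs in the structures of Chechik (2012) for distances to labelled sets. We know of no earlier counterpart of Section 3. Borrowed techniques are credited where they are used.

### 1.2 Flows and graphs

We write $|H|$ for the number of edges of $H$, and $C$ for absolute constants that may change from line to line. Logarithms are in base $2$. We shall use auxiliary weighted graphs $J$ with vertices in $X$. They need not be connected or contained in $G$, and of parallel edges only the lightest matters.

Orient the edges of $J$ arbitrarily. A flow $a$ has boundary $\partial a=\sum_{xy}a(xy)(\delta_x-\delta_y)$. Let $\operatorname{Lip}_1(J)$ be the set of functions with $|u(x)-u(y)|\le w(xy)$ on all edges of $J$. By Linear Programming duality,
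$$\|\xi\|_J=\inf\Big\{\sum_e w(e)|a(e)| : \partial a=\xi\Big\}=\sup\{\langle\xi,u\rangle : u\in\operatorname{Lip}_1(J)\}.\tag{1}$$
A subgraph $H$ of $G$ *realizes* $J$ if the ends of each edge of $J$ are joined in $H$ by a path no longer than that edge. In this case $\|\cdot\|_H\le\|\cdot\|_J$.

**Theorem 1** (Montrucchio and Pistone 2019). *In a connected weighted graph $G$, we have $\|\xi\|_G=\min_T\|\xi\|_T$ for every $\xi\in M_0(X)$, where $T$ ranges over the spanning trees.*

**Lemma 2.** *Given weighted graphs $A,Q$ and $\xi\in M_0(X)$, there is a forest $F\subseteq Q$ with $\|\xi\|_{A\cup F}=\|\xi\|_{A\cup Q}$.*

*Proof.* We may assume that the norm is finite. Take an optimal flow, and apply Theorem 1 to the boundary of its restriction to each component of $Q$. ∎

**Lemma 3.** *Given at most $n$ subsets of $X$, each with at least $2^i$ elements, some set of at most $(i+1)n/2^i$ vertices meets them all.*

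*Proof.* Choose each vertex independently with probability $i/2^i$, and add one vertex from each set that is missed. A given set is missed with probability at most $e^{-i}\le2^{-i}$. ∎

## 2 Finite families

The plan is to bring the transport to a small set of vertices, where a separate forest for each measure is cheap. This use of hubs comes from Thorup and Zwick (2005).

### 2.1 Hubs

**Definition 2.** A *hub system of radius $s$* consists of a connected spanning subgraph $H_0$ and a set $R\subseteq X$ such that each edge $xy$ of $G$ satisfies at least one of the following:

(a) $d_{H_0}(x,y)\le(4s+1)w(xy)$;

(b) $d_{H_0}(x,R)\le s\,w(xy)$ and $d_{H_0}(y,R)\le s\,w(xy)$.

**Proposition 4.** *Let $s,b,j,m$ be positive integers.*

*i) There is a hub system of radius $s$ with $|H_0|+b^{s+1}\#R\le(3b+2)n$.*

*ii) There is a hub system of radius $jm+1$ with $|H_0|\le(1+2/j)n$ and $\#R\le(m+1)n/2^m$.*

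*Proof.* We run the greedy construction of Althöfer et al. (1993) with a stopping rule. Fix integers $r\ge0$ and $M\ge1$, and start from a graph $G_0$ without edges. A vertex is *rich* when at least $M$ vertices are within $r$ steps of it in the current $G_0$. Scan the edges $xy$ by nondecreasing weight:

- if $x,y$ are joined in $G_0$ by at most $2r+1$ steps, discard $xy$;
- otherwise, if both ends are rich, postpone $xy$;
- otherwise, insert $xy$ in $G_0$.

We shall take $r$ at most the radius, so inserted and discarded edges satisfy (a). When $y$ first becomes rich, let $B_y$ be the set of vertices within $r$ steps of it. If $xy$ is postponed, every point of $B_y$ is within distance $r\,w(xy)$ of $y$ in $G_0$.

The final graph $G_0$ has no cycle of at most $2r+2$ edges. It also has the following property.

$(*)$ Every subgraph $G_1\subseteq G_0$ with $|G_1|>0$ has an edge $xy$ such that fewer than $M$ non-backtracking walks of $r$ steps in $G_1$ start at $x$ without beginning with $xy$.

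Indeed, take the edge of $G_1$ inserted last, and let $x$ be an end that was not rich at that time. As there are no short cycles, the walks in question have distinct endpoints and avoid $xy$. They were therefore present before the insertion, and there are fewer than $M$ of them.

*Item i).* Take $r=s-1$ and $M=b^{s-1}$. By $(*)$, no subgraph of $G_0$ has minimum degree greater than $b$. Hence $|G_0|\le bn$.

The postponed edges are treated by sampling, as in Baswana and Sen (2007). For each $x$, scan the postponed edges $xy$ by nondecreasing weight. List $y$ if $B_y$ is disjoint from the sets of the vertices already listed for $x$. Call the list $y_1,y_2,\dots$.

Put each vertex in $R$ independently with probability $b^{-s}$. Keep the edges $xy_1,xy_2,\dots$ up to and including the first whose set $B_{y_i}$ meets $R$, or all of them if there is none. These sets meet $R$ independently, each with probability at least $1-e^{-1/b}\ge1/(b+1)$. So $x$ keeps at most $b+1$ edges in expectation. Let $H_0$ consist of $G_0$, the kept edges and a spanning tree. The expectation of $|H_0|+b^{s+1}\#R$ is at most $(3b+2)n$, and we fix an outcome within this bound.

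Let $xy$ be postponed. The set $B_y$ meets some listed $B_{y_l}$ with $w(xy_l)\le w(xy)$. If $xy_l$ was kept, then $d_{H_0}(x,y)\le(2s-1)w(xy)$. If not, an earlier set meets $R$, and $d_{H_0}(x,R)\le s\,w(xy)$. The same alternative holds at $y$, so (a) or (b) is true.

*Item ii).* Take $r=jm+1$ and $M=2^m$. Suppose that a subgraph of $G_0$ with $v$ vertices has more than $(1+1/j)v$ edges, and take one with $v$ minimal. It has no vertex of degree at most $1$ and no path of $j$ vertices of degree $2$, since deleting either would leave a smaller example. A non-backtracking walk of $r$ steps thus passes at least $m$ branching vertices. This gives at least $2^m$ walks in $(*)$, a contradiction.

A component of $G_0$ with $v$ vertices is a tree or has $v>j$. In either case it has at most $(1+2/j)v-1$ edges. Join the components by edges of $G$ to get $H_0$. Lemma 3 provides a set $R$ meeting all the $B_y$, and then postponed edges satisfy (b). ∎

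### 2.2 The number of edges

**Proposition 5.** *Given a hub system of radius $s$, any $k$ elements of $M_0(X)$ are preserved within $4s+1$ after adding at most $k\,\#R$ edges to $H_0$.*

*Proof.* If $R$ is empty, all edges satisfy (a) and $H_0$ suffices. Otherwise let $h(x)$ be a point of $R$ nearest to $x$ in $H_0$. Define a graph $Q_0$ on $R$ as follows. For each edge $xy$ satisfying (b) with $h(x)\ne h(y)$, join $h(x)$ to $h(y)$ with weight $(2s+1)w(xy)$. This edge is realized by adding $xy$ to $H_0$. Checking edge by edge, we get
$$d_{H_0\cup Q_0}\le(4s+1)d.\tag{2}$$
Hence $\|\xi\|_{H_0\cup Q_0}\le(4s+1)\|\xi\|_G$. By Lemma 2, each of the $k$ elements needs fewer than $\#R$ edges of $Q_0$. ∎

**Theorem 6.** *For all positive integers $k,t$,*
$$\alpha(k,4t-3)\le8k^{1/t},\qquad \alpha(k,D)\ge\frac{4t+1-D}{32t}\,k^{1/t}\quad(1\le D<4t+1).$$

*Proof of the upper bound.* For $t=1$ take the union of $k$ optimal trees. For $t\ge2$ apply Propositions 4 i) and 5 with $s=t-1$ and $b=\lceil k^{1/t}\rceil$. The number of edges is at most $(3b+2)n\le8k^{1/t}n$. ∎

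### 2.3 An extremal example

We need a graph whose edges split into $k$ cuts, each made of edges that are far apart. The permutations below are a variant of a classical construction of graphs of large girth; see Biggs (1988).

*Proof of the lower bound.* Take an alphabet of $q=\lfloor k^{1/t}\rfloor$ letters. Let $W$ be the set of words of length $1,\dots,t$ in which consecutive letters differ. Then
$$\#W=q\sum_{l=0}^{t-1}(q-1)^l\le q^t\le k.$$
For a letter $c$, let $\sigma_c$ be the involution of $W$ that exchanges $v$ and $cv$ whenever both are in $W$, and fixes the other words. In particular, $\sigma_c(c)=c$.

The vertices are the triples $(\pi,z,\pm)$, where $\pi$ is a permutation of $W$ and $z\subseteq W$. Whenever $i=\pi(c)\notin z$, put an edge of unit weight with *tail* $(\pi,z,+)$ and *head* $(\pi\circ\sigma_c,z\cup\{i\},-)$. It has *letter* $c$ and *colour* $i$. There are $q/4$ edges per vertex. Let $G$ be a component with at least this density.

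Each vertex meets at most one edge with a given letter $c$, and its colour is $\pi(c)$ at either end. A non-backtracking walk from $(\pi,z,\pm)$ with letters $c_1,\dots,c_l$, where $l\le t$, therefore ends with an edge of colour
$$\pi\circ\sigma_{c_1}\circ\dots\circ\sigma_{c_{l-1}}(c_l)=\pi(c_1\cdots c_l).$$
Distinct walks of this kind end with distinct colours. Starting from a middle vertex, we see that the first and last edges of a non-backtracking walk of $2,\dots,2t$ steps have different colours.

Let $E_i$ be the set of edges of colour $i$ in $G$, and let $d_i$ be the distance in $G-E_i$. The tails of two distinct edges of $E_i$ are at $d_i$-distance greater than $2t-2$. Paths between tails have even length, so this distance is at least $2t$. The same holds for heads. Put
$$\xi_i=\sum_{e\in E_i}(\delta_{\operatorname{tail}e}-\delta_{\operatorname{head}e}),\qquad\text{so that}\quad\|\xi_i\|_G\le\#E_i .$$

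Let $H$ preserve all the $\xi_i$ within $D$. Suppose it contains $m_i$ edges of $E_i$, with tails $Y_+$ and heads $Y_-$. For $x=(\pi,z,\pm)$ define
$$u(x)=\begin{cases}\ \ \tfrac12+\min\{2t,d_i(x,Y_+)\}&\text{if }i\notin z,\\-\tfrac12-\min\{2t,d_i(x,Y_-)\}&\text{if }i\in z.\end{cases}$$
Only edges of $E_i$ join the two cases, so $u\in\operatorname{Lip}_1(H)$. Across an edge of $E_i$ the function drops by $1$ if the edge is in $H$, and by $4t+1$ otherwise. By (1),
$$D\,\#E_i\ge\|\xi_i\|_H\ge(4t+1)\#E_i-4t\,m_i .$$
Summing over $i$ gives $|H|\ge\frac{4t+1-D}{4t}\cdot\frac{qn}4$. Since $q\ge k^{1/t}/2$, the bound follows. ∎

## 3 Beyond finite families

### 3.1 Below distortion 5

The next example places very many nearly independent transports in a space of low dimension. It is in the spirit of the induced matchings of Fischer et al. (2002), and it uses the set system of Nisan and Wigderson (1994).

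**Theorem 7.** *For $1\le D<5$ there is $c>0$ such that $\alpha_{\rm lin}(k,D)\ge\exp(k^c)$ for all large $k$.*

*Proof.* Put $\eta=(5-D)/160$. Polynomials are dense in $L^1$ of the Gaussian measure. So there is a polynomial $p$, of some degree $g\ge1$, with $\mathbb E|p(Z)-\mathbf 1_{Z>0}|<\eta$ for a standard Gaussian $Z$.

Let $q$ be a large prime and $r=\lfloor q^{1/4}\rfloor$. Let $S$ range over the graphs of the $q^{r+1}$ polynomials of degree at most $r$ over $\mathbb F_q$. These subsets of $\mathbb F_q^2$ have $q$ elements, and two of them share at most $r$. On $\Omega=\{-1,1\}^{\mathbb F_q^2}$, with the uniform probability, set $Z_S(x)=q^{-1/2}\sum_{l\in S}x_l$. Let $\tau=2r/\sqrt q$. By the central limit theorem and the boundedness of all moments, for large $q$ we have
$$\mathbb E|p(Z_S)-\mathbf 1_{Z_S>0}|\le\eta,\qquad\mathbb P(0<Z_S\le2\tau)\le\eta/2.$$

The vertex set is $\Omega\times\{+,-\}$ together with an apex, which is joined to all other vertices with weight $3$. Whenever $Z_S(x)>0$, put a unit edge of colour $S$ with tail $(x,+)$ and head $(x^S,-)$, where $x^S$ is $x$ with the signs in $S$ reversed. Each colour is a matching of $m=\#\Omega/2$ edges, and $n\le5m$.

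Let $\xi_S$ be the sum of $\delta_{\rm tail}-\delta_{\rm head}$ over the edges of colour $S$. Define $\zeta_S\in M_0(X)$ to be zero at the apex and
$$\zeta_S(x,+)=p(Z_S(x)),\qquad\zeta_S(x,-)=-p(Z_S(-x)).$$
Each $\zeta_S$ depends linearly on one polynomial of degree at most $g$ in $q^2$ variables. So these elements span a space of dimension at most $(q^2+1)^g$. Moreover $\|\zeta_S-\xi_S\|_{\ell_1}\le4\eta m$. Sending the difference through the apex gives $\|\zeta_S\|_G\le(1+12\eta)m$.

Let $H$ preserve this space within $D$, and suppose it has $\theta m$ edges of colour $S$. Consider the missing edges of that colour with $Z_S>2\tau$ at the tail. There are at least $(1-\theta-\eta)m$ of them. Let $Y_+$ be their tails and $Y_-$ their heads.

We claim that $d_H(Y_+,Y_-)\ge5$. A shorter path avoids the apex, so it has one or three edges. Its first and last edges are not of colour $S$. An edge of another colour changes $Z_S$ by at most $\tau$. The second vertex of the path thus has sign $-$ and $Z_S>0$, so it meets no edge of colour $S$. Hence the path has no such edge at all, and $Z_S$ changes along it by at most $3\tau$. But it has to change by more than $4\tau$.

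The function $u=\min\{5,d_H(\cdot,Y_-)\}-5/2$ is in $\operatorname{Lip}_1(H)$, and $|u|\le5/2$. Therefore
$$(D+60\eta)m\ge\|\zeta_S\|_H\ge\langle\xi_S,u\rangle-10\eta m\ge(5-10\theta-20\eta)m.$$
It follows that $\theta\ge(5-D)/20$ for every colour, and so $|H|\ge(5-D)q^{r+1}n/100$. Given a large $k$, choose $q$ between $k^{1/(2g)}/4$ and $k^{1/(2g)}/2$. The dimension is then at most $k$, and the statement holds with $c=1/(9g)$. ∎

### 3.2 Duality and tests

Above the threshold we work in the dual problem. A spanner forces each of its Lipschitz functions to be Lipschitz for $d$ everywhere. For a subspace it is enough to force this outside a small set, which may depend on the function.

**Definition 3.** Let $\omega$ be a nonzero nonnegative measure on $X$. A weighted graph $J$ is a *$(\lambda,\varepsilon)$-test* for $\omega$ if each $u\in\operatorname{Lip}_1(J)$ is $\lambda$-Lipschitz for $d$ on some set $Y$ with $\omega(X\setminus Y)\le\varepsilon\,\omega(X)$.

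Recall that a $k$-dimensional subspace $V$, normed by $\|\cdot\|_G$, has an Auerbach basis $\xi_1,\dots,\xi_k$. Its elements have norm $1$, and every unit vector has all its coordinates in $[-1,1]$.

**Lemma 8.** *Let $H_1$ preserve an Auerbach basis of $V$ within $\beta$, and let $0<\delta<1$. There is a measure $\omega$ with the following property. If $A\cup Q$ is a $(\lambda,\delta/(2k\beta))$-test for $\omega$, then there are at most $(3/\delta)^k$ forests in $Q$ such that any subgraph $H\supseteq H_1$ realizing $A$ and these forests preserves $V$ within*
$$\frac{\lambda+(1+\lambda)\delta}{1-\delta}.$$

*Proof.* Let $a_l$ be an optimal flow for $\xi_l$ in $H_1$. Put $\bar a=\sum_l|a_l|$ and $\omega(x)=\sum_{e\ni x}w(e)\bar a(e)$, so that $\omega(X)\le2k\beta$. Every unit vector $\xi\in V$ is the boundary of a flow $a$ in $H_1$ with $|a|\le\bar a$.

Let $u\in\operatorname{Lip}_1(H_1\cup A\cup Q)$, and let $Y$ be given by the test. Extend $u|_Y$ to a $\lambda$-Lipschitz function $v$ on $(X,d)$, for instance $v(x)=\min_{y\in Y}(u(y)+\lambda d(x,y))$. Only edges with an end outside $Y$ contribute to $\langle\partial a,u-v\rangle$, each at most $(1+\lambda)w(e)\bar a(e)$. Thus
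$$\langle\xi,u\rangle\le\langle\xi,v\rangle+(1+\lambda)\,\omega(X\setminus Y)\le\lambda+(1+\lambda)\delta .$$
By (1), the same bound holds for $\|\xi\|_{H_1\cup A\cup Q}$.

The unit sphere of $V$ has a $\delta$-net of at most $(3/\delta)^k$ points. For each of them take the forest of Lemma 2. If $\Lambda$ is the maximum of $\|\cdot\|_H$ on the sphere, then $\Lambda\le\lambda+(1+\lambda)\delta+\delta\Lambda$. ∎

### 3.3 Construction of a test

Two lemmas will keep the size of the test linear in $n$. Call the weights *generic* if they are linearly independent over $\mathbb Q$. Shortest paths are then unique, and two of them that meet do so in a common subpath. The first lemma is a local form of the bound of Coppersmith and Elkin (2006) on distance preservers.

**Lemma 9.** *Let the weights be generic, and consider $p$ shortest paths. Suppose that for each of them, say $P$ of length $\ell$, at most $M$ vertices lie within distance $\ell$ of $P$. Then their union has at most $2n+2p\lceil\sqrt M\rceil$ edges.*

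*Proof.* Put $q=\lceil\sqrt M\rceil$. Order the paths, and assign each edge to the first path that contains it. Repeatedly delete the edges at a vertex of degree at most $2$, or the edges assigned to a path that has at most $2q$ of them left. At most $2n+2pq$ edges are deleted. Suppose that some edge remains.

For a path $P$ with remaining edges, let $X_P$ be the set of their ends, so $\#X_P>2q$. Each vertex of $X_P$ has degree at least $3$, and so it lies in another such set. If $P$ precedes $P'$, no edge of their common subpath is assigned to $P'$. Hence $X_P\cap X_{P'}$ contains at most the two ends of that subpath.

Take the longest path $P$ with remaining edges, and let $\ell$ be its length. At least $q$ other sets meet $X_P$, and they lie within distance $\ell$ of $P$. Any $q$ of them cover at least $2q^2-2\binom q2>M$ vertices, a contradiction. ∎

Fix $0<\delta\le1/100$ and a nonempty set $R\subseteq X$. Let $\rho(x)=d(x,R)$, and let $h(x)$ be a nearest point of $R$. Call a shortest path of length $\ell>0$ *admissible* if $\rho\le3\delta\ell$ at its ends $z,z'$ and $\rho>\delta^2\ell$ at its inner vertices. Let $Q(R)$ be the graph on $R$ that has an edge $h(z)h(z')$ of weight $(1+6\delta)\ell$ for each admissible path.

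**Lemma 10.** *On $R$ we have $d_{Q(R)}\le(1+13\delta)d$.*

*Proof.* We first show that a shortest path between distinct $x,x'\in R$ contains an admissible subpath. Consider its subpaths of positive length on which $\rho$, at both ends, is at most $\delta$ times the length. The whole path is one of them. Take a shortest one, $P_0$, of length $\ell_0$.

If no inner vertex of $P_0$ has $\rho\le\delta^2\ell_0$, then $P_0$ is admissible. Otherwise let $y,y'$ be the first and last such vertices. By minimality, $d(y,y')<\delta\ell_0$. So the part of $P_0$ up to $y$, or the part from $y'$ on, has length at least $\ell_0/3$. That part is admissible.

Put $\kappa=(1+6\delta)/(1-6\delta)\le1+13\delta$. We prove $d_{Q(R)}(x,x')\le\kappa\,d(x,x')$ by induction on the finitely many values of $d(x,x')$. If the admissible subpath goes from $z$ to $z'$ and has length $\ell$, then
$$d(x,h(z))+d(h(z'),x')\le d(x,x')-(1-6\delta)\ell .$$
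The induction hypothesis applies to both terms on the left. Adding the edge $h(z)h(z')$, of weight $\kappa(1-6\delta)\ell$, gives the claim. ∎

**Proposition 11.** *Let $0<\delta\le1/100$, $0<\varepsilon<1$ and $K\ge2$. Every $\omega$ has a $(5+45\delta,\varepsilon)$-test $A\cup Q$ such that $A$, together with any family of at most $K$ forests of $Q$, is realized by a subgraph of $G$ with at most*
$$C\varepsilon^{-1}\min\{\log(K/\delta),\log n\}^4\,n$$
*edges.*

*Proof.* Increase the weights by factors at most $1+\delta$ so that they become generic. It suffices to obtain the constant $5+39\delta$ for the new weights, because $(5+39\delta)(1+\delta)\le5+45\delta$. Normalize $\omega(X)=1$. Put $N=2/\delta^2+1$, and let $L$ be the least positive integer such that
$$2^L>n\qquad\text{or}\qquad 2^{L/2}\ge6NK(L+1).\tag{3}$$
Then $L\le C\min\{\log(K/\delta),\log n\}$.

*Levels.* For $1\le i\le L$ with $2^i\le n$, Lemma 3 gives a set $R_i$ of at most $n_i=(i+1)n/2^i$ vertices that contains, for each $x$, one of the $2^i$ vertices nearest to $x$. Let $h_i(x)$ be the nearest point of $R_i$. Put in $A$ the forest of shortest paths to each $R_i$. This takes at most $Ln$ edges.

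For distinct $x,y$, compare the closed balls of radius $d(x,y)$ around $x$ and around $y$. The centre of the one with fewer vertices *owns* the pair, with ties broken arbitrarily. The *level* of the pair is the largest $i\le L$ such that both balls have at least $2^i$ vertices. For a pair of level $i$,
$$d(x,h_i(x))\le d(x,y),\qquad d(y,h_i(y))\le d(x,y).\tag{4}$$
If $i<L$, the shortest paths from $x$ to the other members of the level-$i$ pairs it owns lie in one ball with fewer than $2^{i+1}$ vertices. They form a tree $T_{x,i}$ with fewer than $2^{i+1}$ edges.

*The levels below $L$.* For $f\colon R_i\to\mathbb R$, let $U_i(f)$ be the set of vertices $x$ that own a level-$i$ pair $x,y$ with
$$|f(h_i(x))-f(h_i(y))|>3d(x,y).$$
This set is determined by which of at most $2^{i+2}n$ strict affine inequalities in $f$ hold. A system of $m$ such inequalities in at most $n_i\le m$ variables has at most $(em/n_i)^{n_i}$ truth patterns, by the usual count of the cells of a hyperplane arrangement. The number of different sets $U_i(f)$ is therefore at most
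$$(e\,4^{i+1})^{n_i}\le\exp(2L^2n/2^i).$$

We now use the sampling argument of Haussler and Welzl (1987). Draw $\lceil2L^3n/(\varepsilon2^i)\rceil$ independent points from $\omega$. By the union bound, with positive probability they meet every $U_i(f)$ of measure greater than $\varepsilon/L$. Fix such a sample, and add $T_{x,i}$ to $A$ for each of its points $x$. This takes at most $6L^3n/\varepsilon$ edges for each level.

Let $u\in\operatorname{Lip}_1(A)$. If a sampled point $x$ owns a level-$i$ pair $x,y$, then $|u(x)-u(y)|\le d(x,y)$. By (4), no sampled point belongs to $U_i(u|_{R_i})$. So that set has measure at most $\varepsilon/L$.

Let $Y$ be the complement of the union of these sets over $i<L$. Then $\omega(X\setminus Y)\le\varepsilon$. If $x,y\in Y$ form a pair of level $i<L$, the values of $u$ at their hubs differ by at most $3d(x,y)$. Using (4) again,
$$|u(x)-u(y)|\le5d(x,y).$$

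*The level $L$.* If $2^L>n$, there are no pairs of this level, and we take $Q$ empty. Otherwise put $R=R_L$, $M=2^L$ and $Q=Q(R)$. For a pair of level $L$, the hubs are at distance at most $3d(x,y)$. By (4) and Lemma 10, every $u\in\operatorname{Lip}_1(A\cup Q)$ satisfies
$$|u(x)-u(y)|\le\big(2+3(1+13\delta)\big)d(x,y).$$
Thus $A\cup Q$ is a $(5+39\delta,\varepsilon)$-test.

*Realization.* An edge of $Q$ is realized by adding its admissible path to $A$. The given forests call for $p\le K(L+1)n/M$ such paths.

Take one of them, of length $\ell$ and starting at $z$. Group its inner vertices $y$ by the value of $\lfloor2d(z,y)/(\delta^2\ell)\rfloor$. This gives at most $N$ subpaths, each shorter than $\delta^2\ell/2$, and at most $N+1$ other edges. If $y$ belongs to one of these subpaths, say of length $\ell'$, then all vertices within $\ell'$ of the subpath are at distance less than $\delta^2\ell<\rho(y)$ from $y$. By the choice of $R$, there are fewer than $M$ of them.

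Lemma 9 and (3) now bound the union of the $p$ paths by
$$2n+2pN\lceil\sqrt M\rceil+p(N+1)\le2n+6pN\sqrt M\le3n$$
edges. The total, including $A$, is at most $10L^4n/\varepsilon$. ∎

### 3.4 Above distortion 5

For larger distortion, we apply the test to the hubs only.

**Proposition 12.** *Given a hub system of radius $s\ge1$, every $k$-dimensional subspace is preserved within $14(4s+1)$ after adding at most $Csk^5\#R$ edges to $H_0$.*

*Proof.* If $\#R\le1$, then $H_0$ suffices. Otherwise put $\beta=4s+1$ and $\delta=1/100$. Proposition 5, applied to an Auerbach basis, gives $H_1$ by adding at most $k\,\#R$ edges. Take $\omega$ from Lemma 8, and put $\varepsilon=\delta/(2k\beta)$.

Let $h$ and $Q_0$ be as in Proposition 5. Form the complete graph $G'$ on $R$ in which the weight of a pair is its distance in $H_0$, or its weight in $Q_0$ if that is smaller. Each edge of $G'$ is realized by adding at most one edge to $H_0$. Also, $d_{G'}=d_{H_0\cup Q_0}$ on $R$. Apply Proposition 11 to $G'$ and the image of $\omega$ under $h$, with $K=300^k$. We obtain a $(6,\varepsilon)$-test $A'\cup Q'$.

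We claim that $H_0\cup A'\cup Q'$ is a $(13\beta,\varepsilon)$-test in $G$. Let $u$ be $1$-Lipschitz on this graph, and let $Y'\subseteq R$ be the set provided by the test in $G'$. Take $x,y\in h^{-1}(Y')$. By (2), a shortest path between them in $H_0\cup Q_0$ has length $\ell\le\beta d(x,y)$.

If this path lies in $H_0$, then $|u(x)-u(y)|\le\ell$. Otherwise it meets $R$, and
$$d_{H_0}(x,h(x))+d_{H_0}(y,h(y))\le\ell,\qquad d_{G'}(h(x),h(y))\le2\ell .$$
Hence $|u(x)-u(y)|\le13\ell$, which proves the claim.

Lemma 8 now gives distortion at most $14\beta$. The graph $A'$ and the forests are realized by at most $C\varepsilon^{-1}k^4\#R\le Csk^5\#R$ edges of $G'$, and each of these costs at most one new edge of $G$. ∎

**Theorem 13.**

*i) Let $D>5$. Every $k$-dimensional subspace of $M_0(X)$ is preserved within $D$ by a subgraph with at most $C_D\,k\min\{k,\log n\}^4\,n$ edges, where $C_D$ depends only on $D$. In particular, $\alpha_{\rm lin}(k,D)\le C_Dk^5$.*

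*ii) For all $k\ge1$ and $D\ge6$,*
$$\tfrac1{16}k^{1/D}\le\alpha(k,D)\le\alpha_{\rm lin}(k,D)\le Ck^{C/D}.$$

*iii) For $0<\varepsilon\le1$, every $k$-dimensional subspace is preserved within $C\varepsilon^{-1}\log(2k/\varepsilon)$ by a subgraph with at most $(1+\varepsilon)n$ edges.*

*Proof.* i) Let $H_1$ be the union of optimal trees for an Auerbach basis, so that $\beta=1$ in Lemma 8. Use Proposition 11 with $K=(3/\delta)^k$ and $\varepsilon=\delta/(2k)$. The resulting distortion tends to $5$ as $\delta\to0$, so a value of $\delta$ depending only on $D$ suffices.

ii) The lower bound is Theorem 6 with $t=\lfloor D\rfloor$. For $D\le112$, the upper bound follows from i) with distortion $6$. For larger $D$, put
$$t=\lfloor D/56\rfloor,\qquad s=t-1,\qquad b=\lceil(tk^5)^{1/t}\rceil\le3k^{5/t}.$$
Propositions 4 i) and 12 give distortion at most $56t$, with at most $C(|H_0|+b^t\#R)\le Ck^{5/t}n$ edges.

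iii) Use Propositions 4 ii) and 12 with $j=\lceil3/\varepsilon\rceil$. The added edges number at most $C(jm+1)k^5(m+1)2^{-m}n$. This is at most $n/j$ for some $m=O(\log(2k/\varepsilon))$. The total is then at most $(1+3/j)n$, and the distortion is $O(jm)$. ∎

## 4 Conclusion

The spanning tree theorem extends from one K-distance to a whole model, with a number of edges per vertex that depends only on the model's dimension and on the distortion. For finite families, the exponent of $k$ is determined at every distortion. For mixture families, polynomial size begins at distortion $5$. In both cases the distortion attainable with a linear number of edges is of order $\log k$, by Theorem 13 ii). The lower bounds use graphs much larger than $k$, which is the range that ordinary spanners do not address.

We have not determined the behaviour of $\alpha_{\rm lin}$ at $D=5$, nor its exact exponent above $5$. We also leave open whether the last $\varepsilon n$ edges in Theorem 13 iii) can be removed at a loss depending only on $k$.
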